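# Tight Bounds for Online Rent/Buy with Price-Independent Demand Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Operators routinely forecast totals, moments and percentiles of demand. Maghakian et al. (2023) suggested adding such statistics to their parameter and input predictors for rent/buy with constrained resources. We determine how much this can help when the statistics are exact and must serve every price list, including lists with a zero-price resource.

Over a horizon of $T$ slots, the best $k$ *aggregates* (sums of piecewise continuous functions of single demands) are worth exactly as much as shortening the horizon by $k$ slots. With an exact look-ahead window of length $w<T$, competitive ratio $1+\epsilon<7/6$ therefore takes exactly $T-w$ aggregates. In contrast, $(1+o(1))\ln(\epsilon(T-w))/(4\epsilon)$ percentiles suffice as $\epsilon\to0$ and $\epsilon(T-w)\to\infty$, and no continuous predictor improves the leading constant. For algorithms that fix their break-even point in advance, percentiles are exactly optimal among continuous predictors at every horizon. Finally, $o(\log T)$ continuous statistics and a window of length $o(T)$ give no asymptotic improvement on the prediction-free ratio $e/(e-1)$.

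## 1. Introduction

A demand forecast is often produced once and then used under many contracts. A content delivery network, for example, may apply one traffic forecast to many combinations of average-based and peak-based bandwidth prices. The forecaster must choose which quantities to predict without knowing those prices.

Maghakian et al. (2023) study two choices. A *parameter predictor* estimates the optimal break-even point, which is a single number but is specific to one price list. An *input predictor* forecasts the next $w$ demands, which serves every price list but covers only a short period. Their conclusion proposes aggregate or distributional statistics of the input as further candidates. These could have both advantages, being compact, reusable and informative about the whole billing period. We ask how far they can improve the guarantees of that framework.

**Our Contributions.** Our results concern exact statistics that are chosen independently of the prices. Zero prices are allowed.

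- **Aggregates help very little.** The best $k$ moments, histogram counts, daily totals, Fourier coefficients or similar sums give the same guarantees as revealing the last $k$ demands. This holds along the whole consistency-robustness frontier of the parameter predictor, for every length of exact window (Theorem 4.2).
- **Percentiles are optimal among continuous predictors.** This is exact for static algorithms (Theorem 4.4). For algorithms with look-ahead, it holds up to a factor $1+o(1)$ in the number of statistics as $\epsilon\to0$ and $\epsilon(T-w)\to\infty$ (Theorem 4.5).
- **Any fixed improvement takes logarithmically many statistics.** If $w=o(T)$, every fixed ratio below $e/(e-1)$ requires $\Omega(\log T)$ continuous statistics. Two resources with positive prices already force this (Theorem 4.6).

## 2. Background

An algorithm with predictions is judged by its *consistency*, the competitive ratio under a correct prediction, and its *robustness*, the ratio under an arbitrary one (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018). Lower bounds usually fix the predicted quantity and range over algorithms. Ours also range over the predicted quantity.

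This requires some restriction, since the digits of one real number can encode the entire input. For general predictors we require continuity, as in the theory of nonlinear approximation (DeVore et al., 1989). The online setting adds a difficulty, because an algorithm can compare its prediction with the demand already seen and learn more in every slot. Hard inputs must therefore share a prediction and also remain indistinguishable as they unfold.

## 3. Rent/Buy with Constrained Resources

In each slot $t=1,\dots,T$, a demand $d(t)\ge0$ is divided among capacitated resources. AVG resources charge for average load and MAX resources charge for peak load. Within each kind, it is optimal to fill the cheapest resource first.

A *price list* is therefore a pair $(f,g)$. Here $f(x)$ is the cost of AVG load $x$ for one slot, and $g(y)$ is the cost of peak MAX load $y$. Both functions vanish at $0$ and are convex, nondecreasing and piecewise linear up to the total capacities $D^{\mathcal N}$ and $D^{\mathcal M}$. They are infinite beyond these capacities, and we set $f(x)=0$ for $x<0$. A zero price models prepaid capacity. Demands satisfy $d(t)\le D^{\mathcal N}+D^{\mathcal M}$.

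An algorithm knows $T$ and $(f,g)$. It chooses MAX loads $y(t)\in[0,d(t)]$ and pays
$$\mathrm{ALG}=g\big(\max_t y(t)\big)+\sum_t f\big(d(t)-y(t)\big).$$
It has *window* $w\ge1$ if it knows the demands up to slot $t+w-1$ when choosing $y(t)$. This is an error-free input predictor, and $w=1$ is the ordinary online setting. The algorithm has *ratio* $c$ if $\mathrm{ALG}\le c\cdot\mathrm{OPT}$ for every price list and demand sequence.

### 3.1. Break-Even Points

The offline optimum is $\mathrm{OPT}=\min_{0\le\beta\le D^{\mathcal M}}C(\beta)$, where
$$C(\beta)=g(\beta)+\sum_t f\big(d(t)-\beta\big).$$
A parameter prediction $\hat\beta$ is *correct* if it minimizes $C$. A *static* algorithm, such as parSBO of Maghakian et al., deterministically chooses $\beta$ before seeing any demand and sets $y(t)=\min\{\beta,d(t)\}$.

### 3.2. The Benchmark without Predictions

Adler et al. (2011) give a randomized algorithm with ratio $e/(e-1)$. Cost is convex in the loads, so replacing each random load by its mean never increases the expected cost. We therefore use $e/(e-1)$ as the benchmark. For the same reason, our lower bounds for algorithms with a window also cover randomized algorithms.

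## 4. Online Algorithms with Predicted Statistics

**Definition 4.1.** Let $S:\mathbb R_+^T\to\mathbb R^k$ be a map that does not depend on the price list.

- $S$ is a $k$-dimensional *aggregate predictor* if $S(d)=\sum_t\phi_t(d(t))$, where each $\phi_t:\mathbb R_+\to\mathbb R^k$ has finitely many discontinuities.
- $S$ is a $k$-dimensional *summary predictor* if it is continuous.

In both cases the algorithm knows $S$ and receives the exact value $S(d)$ before the first slot.

Aggregates include moments, histograms and all linear sketches. Summaries include percentiles and the outputs of continuous neural encoders.

### 4.1. Aggregate Predictions

We first give the algorithm all three predictors: exact aggregates, an exact window and an untrusted $\hat\beta$. It *achieves* $(c,\gamma)$ if it has ratio $c$ when $\hat\beta$ is correct and ratio $\gamma$ for every $\hat\beta$. The case $c=\gamma$ is equivalent to having no parameter predictor.

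**Theorem 4.2.** *Let $0\le k<T$, $w\ge1$ and $1\le c\le\gamma<\infty$. With window $w$, the pair $(c,\gamma)$ is achievable at horizon $T$ using some $k$-dimensional aggregate predictor if and only if it is achievable at horizon $T-k$ using none. Revealing the last $k$ demands is always an optimal aggregate predictor.*

The proof is in Appendix B.1. The adversary plays an arbitrary shorter instance just above a prepaid capacity. It uses $k$ cost-free slots to hold every aggregate constant, and these slots reveal nothing about later demand.

**Corollary 4.3.** *Consider algorithms with window $w<T$ and no parameter predictor.*

*(a) For $0<\epsilon<1/6$, the least number of aggregates that allows ratio $1+\epsilon$ is exactly $T-w$.*

*(b) The best ratio with $k$ aggregates tends to $e/(e-1)$ whenever $(T-k)/w\to\infty$.*

### 4.2. Percentile Predictions

Percentiles do much better. For $r\ge1$, define ranks and their count by
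$$a_0=0,\qquad a_i=\lfloor ra_{i-1}\rfloor+1,\qquad K_r(n)=\max\{i:a_i\le n\}.\tag{1}$$
The *percentile predictor* reports the $a_i$-th largest demand $s_i$ for $i=1,\dots,K_r(T)$. Algorithm 1 turns these values into a break-even point. Primes on $f$ and $g$ denote left derivatives.

**Algorithm 1** pctSBO (Static Break-Even Optimization with Percentiles)

**Require:** $r$, $(f,g)$, $s_1,\dots,s_{K_r(T)}$

1. Set $\beta_0=\max\{s_1-D^{\mathcal N},0\}$.
2. For $u\in(\beta_0,D^{\mathcal M})$, set $B=g'(u)$ and $L=\sum_i(a_i-a_{i-1})f'(s_i-u)$.
   - If $B\le L$, set $q(u)=1$.
   - Else if $B\ge rL$, set $q(u)=0$.
   - Else set $q(u)=\nu/(\mu+\nu)$, where $\mu=B/L-1$ and $\nu=rL/B-1$.
3. Return $\beta=\beta_0+\int_{\beta_0}^{D^{\mathcal M}}q(u)\,du$.

Since $q$ is a step function, the integral is a finite sum.

**Theorem 4.4.** *Let $T\ge1$ and $r\ge1$. A static algorithm can achieve ratio $(1+\sqrt r)/2$ from a $k$-dimensional summary predictor alone if and only if $k\ge K_r(T)$. pctSBO attains this bound.*

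Appendix B.2 gives the proof. Allowing the break-even point to adapt to a rolling window changes little.

**Theorem 4.5.** *Let $0<\epsilon<1/6$ and $n=T-w\ge1$. Let $k^*$ be the least dimension of a summary predictor that allows ratio $1+\epsilon$ with window $w$ and no parameter predictor. Then*
$$K_{(1-2\epsilon)/(1-6\epsilon)}\big(\lceil n/2\rceil\big)\le k^*\le K_{(1+2\epsilon)^2}(n).$$
*In particular, $k^*=(1+o(1))\ln(\epsilon n)/(4\epsilon)$ as $\epsilon\to0$ and $\epsilon n\to\infty$.*

The proof is in Appendix B.3. The upper bound uses only percentiles and the first window, so all later forecasts together save only a vanishing fraction of the statistics.

### 4.3. Low-Dimensional Predictions

One might still hope that a few well-chosen statistics give a modest gain. Over long horizons they do not.

**Theorem 4.6.** *Let $m\ge2$ and $k\ge1$ be integers, and let $T\ge mw+2m(m+1)^{16m^2k}$. Every algorithm that uses only a $k$-dimensional summary predictor and window $w$ has ratio at least $(1-1/e+5/m)^{-1}$. This holds even with one AVG resource, one MAX resource, positive prices and capacities that never bind.*

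Thus $k=o(\log T)$ and $w=o(T)$ force ratio $e/(e-1)-o(1)$. Together with Theorem 4.4, every fixed ratio strictly between $1$ and $e/(e-1)$ takes $\Theta(\log T)$ continuous statistics when $w=o(T)$. The proof, in Appendix B.4, finds a whole tree of inputs with one common prediction and locates a hard ski rental instance inside it.

### 4.4. Comparison of Predictors

| Predictor | Algorithm | Values needed for ratio $1+\epsilon$ |
|---|---|---|
| Parameter (knows the prices) | static | $1$ |
| Best summary | static | exactly $K_{(1+2\epsilon)^2}(T)$ |
| Best summary | window $w$ | $(1+o(1))\ln(\epsilon(T-w))/(4\epsilon)$ |
| Best aggregate | window $w$ | exactly $T-w$ |

*Table 1. Prediction sizes for $0<\epsilon<1/6$ and $w<T$. The third row is in the limit of Theorem 4.5.*

As an example, take 30 days at five-minute resolution, so that $T=8640$. Then 41 percentiles guarantee a cost within 5% of optimal under every price list. The same guarantee takes 8352 aggregates, even with a perfect day-ahead forecast.

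One earlier bound conflicts with these results. Theorem 4.2 of Maghakian et al. states ratio $2-w/T$ with an exact window. For $w=T-1$ and no further predictor, our Theorem 4.5 rules out every ratio below $7/6$. Their bound therefore cannot hold on all inputs when $T>6$. Our instances let demand pause for the length of a window, which does not happen in classical ski rental. We do not use their bound.

## 5. Related Work

Particular statistics have been used as predictions before. Khanafer et al. (2014) use moments of the distribution of ski days, and Buchbinder et al. (2020) use average load in virtual machine allocation. Advice complexity allows arbitrary encodings but counts bits (see Angelopoulos et al., 2020). Closest in aim, Li et al. (2026) relate prediction dimension to performance in metrical task systems. Their lower bound concerns values at fixed landmark states and leaves general encodings open.

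In offline settings, DeVore et al. (1989) bound continuous encodings through Borsuk's theorem, and Wagstaff et al. (2022) show that sum-based representations of sets can require one dimension per element. Gopalan et al. (2024) find few statistics that serve all convex Lipschitz losses up to *additive* error. Corollary 4.3 shows that competitive ratios behave differently.

Geometrically spaced ranks are familiar from biased quantiles (Cormode et al., 2005) and ordered optimization (Chakrabarty & Swamy, 2019). Our contribution there is the exact ratio and the matching lower bound. We also use the ski rental distribution of Karlin et al. (1994), and the standard devices of slicing demand into levels and padding inputs against look-ahead. The topological tools are credited in Appendix A.

## 6. Conclusion

The two kinds of statistics proposed by Maghakian et al. differ exponentially in worst-case value. For a fixed small loss on all price lists, logarithmically many percentiles suffice, while aggregates need one value for each slot outside the first window.

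These results have limits. The lower bounds in Theorems 4.2, 4.4 and 4.5 use demand slightly above a prepaid capacity, so they do not exclude small additive error. Theorem 4.6 needs very long horizons, and our upper bounds assume exact statistics. Noisy percentiles and aggregates tailored to known prices remain open.

## A. Tools from Previous Work

**Lemma A.1 (Rado, 1942).** *Finitely many subsets of a finite-dimensional vector space have linearly independent representatives if, for every $j$, any $j$ of them together span a space of dimension at least $j$.*

**Lemma A.2 (Banakh et al., 2018, Theorem 4).** *If compact connected sets $E_1,\dots,E_p\subset\mathbb R^p$ each contain $0$ and have linearly independent representatives, then $E_1+\dots+E_p$ has nonempty interior.*

**Lemma A.3 (Borsuk–Ulam).** *If $k<K$ and $F:[0,1]^K\to\mathbb R^k$ is continuous, then $F(x)=F(\mathbf 1-x)$ for some $x$ on the boundary of the cube.*

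The next lemma is the topological core of Gromov's waist theorem (Gromov, 2003; Memarian, 2009, Section 2). We include a proof of the form we need. Write $\mathbb S^k$ for the unit sphere in $\mathbb R^{k+1}$.

**Lemma A.4.** *Let $k,H\ge1$ and let $F:(\mathbb S^k)^H\to\mathbb R^k$ be continuous. The edges of the complete binary tree of height $H$ can be labeled by points of $\mathbb S^k$, with opposite labels on sibling edges, so that $F$ takes the same value on the label sequences of all root-to-leaf paths.*

*Proof.* Let $N=2^H-1$. Let $X\cong(\mathbb S^k)^N$ be the space of labelings with opposite sibling labels, and let $Y\cong(\mathbb R^k)^N$ be the corresponding space with labels in $\mathbb R^k$. The automorphism group $\Gamma$ of the tree has order $2^N$ and acts on both spaces. It acts freely on $X$, because every nontrivial automorphism swaps some pair of sibling edges. Equivariant maps $X\to Y$ are therefore sections of a vector bundle of rank $kN$ over the closed $kN$-dimensional manifold $X/\Gamma$.

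Deleting the last coordinate of each label is an equivariant map. Its zeros are the $2^N$ labelings by poles, which are nondegenerate and form one orbit. The parity of the number of zeros is the same for all transverse sections, so every continuous section has a zero.

Now label each edge by the average of $F$ over the paths through it, minus the corresponding average for its sibling. This defines a continuous equivariant map $X\to Y$. At a zero, all sibling averages agree, so every path has the same value. □

## B. Proofs

### B.1. Proof of Theorem 4.2

Put $n=T-k$. We first show that an arbitrary sequence of length $n$, suitably scaled, can be hidden from the aggregates.

**Lemma B.1.** *For every $k$-dimensional aggregate predictor $S$, there are $z\ge0$, $\eta>0$, slots $t_1<\dots<t_n$, and a demand sequence $d_v$ for each $v\in[0,\eta]^n$, such that:*

1. *$S(d_v)$ does not depend on $v$;*
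2. *$d_v(t_j)=z+v_j$, and $d_v(t)\le z$ in all other slots;*
3. *$d_v(t)$ depends only on those $v_j$ with $t_j\le t$.*

*Proof.* Choose an interval $[\alpha,\alpha']$ of positive length on which every $\phi_t$ is continuous. Subtract constants so that $\phi_t(\alpha)=0$. The integer $\sum_t\dim\operatorname{span}\phi_t([\alpha,x])$ is bounded and nondecreasing in $x$, so it is constant on some subinterval $[z,z']$ with $z<z'$. Thus $W_t=\operatorname{span}\phi_t([\alpha,z])$ also contains $\phi_t([z,z'])$. For a set $P$ of slots, write $W(P)=\sum_{t\in P}W_t$.

We scan the slots from $T$ down to $1$. Each scanned slot is *free*, *reserved* or *used*. We maintain a subspace $U\subseteq\mathbb R^k$, a nonempty relatively open set $O\subseteq U$ and a number $\eta\in(0,z'-z]$, with three invariants.

- **(a)** The number of used slots is $\dim U$.
- **(b)** $\dim(U+W(P))\ge\dim U+|P|$ for every set $P$ of reserved slots.
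- **(c)** Given $s\in O$ and any demands in $[z,z+\eta]$ for the free slots, we can assign demands in $[\alpha,z]$ to the used slots so that $\sum\phi_t(d(t))=s$. The sum is over free and used slots. Each assigned demand depends only on $s$ and on free slots earlier in time.

Initially $U=O=\{0\}$ and $\eta=z'-z$. On reaching slot $t$, reserve it if doing so preserves (b). Otherwise some set $Q$ of reserved slots, possibly empty, satisfies
$$\dim(U+W(Q)+W_t)\le\dim U+|Q|.$$
By (b), the space $U'=U+W(Q)$ then has dimension exactly $\dim U+|Q|$ and contains $W_t$. Declare $t$ free and the slots of $Q$ used. Invariant (a) holds for $U'$. Invariant (b) follows by applying its old version to $P\cup Q$.

It remains to restore (c). By the old (b) and Lemma A.1, the curves $\phi_p([\alpha,z])$ for $p\in Q$ have representatives that are independent modulo $U$. The set $O$ contains a translate of a sum of short segments along a basis of $U$. Apply Lemma A.2 in $U'$ to these curves and segments. It shows that
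$$O+\sum_{p\in Q}\phi_p([\alpha,z])$$
contains an open ball of $U'$, say with center $s_0$ and radius $2\delta$. (This is trivial if $U'=\{0\}$.) Shrink $\eta$ until $\|\phi_t(x)-\phi_t(z)\|<\delta$ on $[z,z+\eta]$. Let $O'$ be the open ball of $U'$ with center $s_0+\phi_t(z)$ and radius $\delta$.

For $s\in O'$ and $d(t)\in[z,z+\eta]$, the vector $s-\phi_t(d(t))$ lies in the first ball. Fix a representation
$$s-\phi_t(d(t))=s'+\sum_{p\in Q}\phi_p(d(p)),\qquad s'\in O,\quad d(p)\in[\alpha,z].$$
This assigns the slots of $Q$. Assign the other used slots by the old rule with target $s'$. All used slots come after $t$, so (c) holds for $U'$ and $O'$.

When the scan ends, (a) and (b) show that at most $k$ slots are used or reserved. Choose $n$ free slots as $t_1,\dots,t_n$. Give the other free slots demand $z$ and the reserved slots demand $\alpha$, and apply (c) with any fixed $s\in O$. □

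**From horizon $T$ to horizon $n$.** Suppose an algorithm achieves $(c,\gamma)$ using $S$. Consider a price list $(f,g)$ and demands $d'$ of length $n$. Choose $\theta>0$ with $\theta(D^{\mathcal N}+D^{\mathcal M})\le\eta$, and set
$$\bar f(x)=\theta f\big((x-z)/\theta\big),\qquad \bar g(y)=\theta g(y/\theta).$$
This scales the capacities and adds a zero-price AVG resource of capacity $z$.

On the demands $d_{\theta d'}$, property 2 gives $\bar C(\theta\beta)=\theta C(\beta)$. Hence the optimum scales by $\theta$, and $\theta\hat\beta$ is correct exactly when $\hat\beta$ is.

Simulate the algorithm on this instance with parameter prediction $\theta\hat\beta$. By property 1, its aggregate prediction is a known constant. By property 3 and $t_{j+w}\ge t_j+w$, its load $\bar y(t_j)$ depends only on the demands $d'$ up to slot $j+w-1$. We may therefore play $y(j)=\min\{d'(j),\bar y(t_j)/\theta\}$ with window $w$. This costs at most $1/\theta$ times the simulated cost, so it achieves $(c,\gamma)$.

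**From horizon $n$ to horizon $T$.** Let the predictor reveal the last $k$ demands. Let $\beta^\circ$ minimize the convex function $G(\beta)=g(\beta)+\sum_{t>n}f(d(t)-\beta)$, which is finite at $D^{\mathcal M}$. Define
$$\tilde g(y)=G(\max\{y,\beta^\circ\})-G(\beta^\circ).$$
Then $(f,\tilde g)$ is a price list with the same capacities. Its cost function $\tilde C$ on the first $n$ demands satisfies
$$C(\max\{\beta,\beta^\circ\})\le\tilde C(\beta)+G(\beta^\circ)\le C(\beta).$$
So $\min C=\min\tilde C+G(\beta^\circ)$, and every minimizer of $C$ minimizes $\tilde C$.

Run the horizon-$n$ algorithm on $(f,\tilde g)$ with the given $\hat\beta$. If its peak load is $y$, serve the last $k$ slots with break-even point $\max\{y,\beta^\circ\}$. The total cost is at most the simulated cost plus $G(\beta^\circ)$. Since $G(\beta^\circ)\ge0$ and $c,\gamma\ge1$, both guarantees carry over. □

### B.2. Proof of Theorem 4.4

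**Upper bound.** Put $c=(1+\sqrt r)/2$. Form a surrogate sequence with $a_i-a_{i-1}$ copies of each $s_i$. For $x\ge0$, let $N(x)$ and $\check N(x)$ count the true and surrogate demands that exceed $x$. Then $\check N(x)$ is the largest rank $a_i\le N(x)$. Since $a_{i+1}-1\le ra_i$,
$$\check N(x)\le N(x)\le r\check N(x).\tag{2}$$

For $u\in(\beta_0,D^{\mathcal M})$, let $R(u)=\sum_tf'(d(t)-u)$. Below capacity, $f'$ is a nonnegative combination of indicators $\mathbf 1\{x>b\}$ with $b\ge0$. Hence (2) gives $L\le R\le rL$.

Break-even points below $\beta_0$ are infeasible. For the others,
$$C(\beta)=C_0+\int_{\beta_0}^{\beta}B+\int_\beta^{D^{\mathcal M}}R,$$
where $C_0=g(\beta_0)+\sum_tf(d(t)-D^{\mathcal M})\ge0$. Thus $\mathrm{OPT}\ge C_0+\int\min\{B,R\}$. Here and below, unmarked integrals run from $\beta_0$ to $D^{\mathcal M}$.

We claim that $qB+(1-q)R\le c\min\{B,R\}$ at every $u$. In the first two cases of Algorithm 1, the left side equals $\min\{B,R\}$. In the third case, its ratio to $\min\{B,R\}$ is at most $1+q\mu$ if $R\le B$, and at most $1+(1-q)\nu$ otherwise. Both bounds equal
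$$1+\frac{\mu\nu}{\mu+\nu}\le1+\frac{\sqrt{\mu\nu}}2\le c,$$
where we used $(1+\sqrt{\mu\nu})^2\le(1+\mu)(1+\nu)=r$.

Finally, $B-R$ is nondecreasing and the returned $\beta$ satisfies $\beta-\beta_0=\int q$. Therefore $\int_{\beta_0}^\beta(B-R)\le\int q(B-R)$, and
$$\mathrm{ALG}\le C(\beta)\le C_0+\int\big(qB+(1-q)R\big)\le c\cdot\mathrm{OPT}.$$

**Two constructions.** All remaining lower bounds use the following objects.

*Levels.* Let $\Pi(z,B)$ be the price list with $f(x)=\max\{x-z,0\}$ and $g(y)=By$, and with capacities too large to bind. Under it,
$$\mathrm{ALG}=\int_z^\infty\Big(B\cdot\mathbf 1\{z+\max_ty(t)>u\}+\#\{t:z+y(t)\le u<d(t)\}\Big)\,du.$$
We say that level $u$ is *bought* in the first slot with $z+y(t)>u$. Buying costs $B$, and each earlier slot with $d(t)>u$ costs one unit of rent.

*Staircases.* Fix ranks $0=a_0<\dots<a_K$ and heights $z_0>\dots>z_K>0$. *Band* $i$ is the interval $(z_i,z_{i-1})$, of width $h_i=z_{i-1}-z_i$. For $x\in[0,1]^K$, let $\sigma(x)$ be the sequence of length $a_K$ whose entries $a_{i-1}+1,\dots,a_i$ equal $z_i+x_ih_i$. At most $a_i$ entries exceed a given level in band $i$. The number is exactly $a_{i-1}$ if $x_i=0$, and exactly $a_i$ if $x_i=1$.

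**Lower bound.** Suppose $k<K=K_r(T)$. Use the ranks (1), with $z_K=1$ and $h_i=\delta^{K-i+1}$ for a small $\delta\in(0,1/2)$. The bands above band $i$ have total width at most $2\delta h_i$.

Pad $\sigma(x)$ with zeros to length $T$ and apply Lemma A.3 to its summary. We obtain an index $i$ and two inputs $d^0,d^1$ with the same summary, having $x_i=0$ and $x_i=1$ respectively.

Use the price list $\Pi(z_i,B)$. Let $N_b$ be the number of demands of $d^b$ that exceed a level in band $i$. The algorithm chooses the same $\beta$ on both inputs. Both peaks are at least $1>h_i$, so it buys a fraction $q=\min\{\beta/h_i,1\}$ of the band. The optimum may choose break-even point $0$ or $h_i$. Hence
$$\mathrm{ALG}(d^b)\ge h_i\big(qB+(1-q)N_b\big),\qquad \mathrm{OPT}(d^b)\le h_i\big(\min\{B,N_b\}+2\delta T\big).\tag{3}$$

If $i\ge2$, put $B=\sqrt{a_{i-1}a_i}$ and $\rho=\sqrt{a_i/a_{i-1}}>\sqrt r$. By (3), the two ratios are at least $q\rho+1-q$ and $q+(1-q)\rho$, each divided by $1+2\delta T$. The numerators average to $(1+\rho)/2>c$. There are finitely many indices, so one sufficiently small $\delta$ gives a ratio above $c$ for every $i\ge2$.

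If $i=1$, take $0<B<1/c$. Then $\mathrm{OPT}(d^0)=0$, which forces $\beta=0$. On $d^1$ the algorithm pays $h_1$, while the optimum is at most $Bh_1$. □

### B.3. Proof of Theorem 4.5

**Upper bound.** Put $r=(1+2\epsilon)^2$ and report the percentiles of the last $n$ demands. The first $w$ demands are visible in slot 1, so add them to the surrogate sequence. Inequality (2) still holds and the peak demand is known. The argument of Appendix B.2 gives ratio $(1+\sqrt r)/2=1+\epsilon$.

**Lower bound.** Put $r=(1-2\epsilon)/(1-6\epsilon)$ and suppose $k<K=K_r(\lceil n/2\rceil)$. Use the staircases from the preceding lower bound. The increments
$$\Delta_i=a_i-a_{i-1}=\lfloor(r-1)a_{i-1}\rfloor+1$$
are nondecreasing. Set $\Delta_0=0$.

Start the input with a fixed prefix whose entries $\Delta_{i-1}+1,\dots,\Delta_i$ equal $z_{i-1}$. Exactly $\Delta_i$ entries of this prefix exceed each level in band $i$. Follow it with $w-1$ zeros and then $\sigma(x)$. This takes at most $2a_K+w-1\le T$ slots, and we pad with zeros.

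Lemma A.3 again gives an index $i$ and inputs $d^0,d^1$ with the same summary. Now $N_0=a_i$ and $N_1=a_i+\Delta_i$. Use $\Pi(z_i,B)$ with $B=a_i+\Delta_i/2$.

During the prefix the algorithm has the same information on both inputs. Let $q$ be the fraction of band $i$ bought by the end of the prefix. Each other level of the band costs at least $\min\{N_b,\Delta_i+B\}=N_b$, so (3) holds. The average of the two ratios is therefore at least
$$\frac{1+\Delta_i/(4B)}{1+2\delta T}.$$
The inequality $\Delta_i>(r-1)a_{i-1}$ rearranges to $\Delta_i>4\epsilon a_{i-1}+6\epsilon\Delta_i=4\epsilon B$. For sufficiently small $\delta$, the average thus exceeds $1+\epsilon$ whichever index $i$ occurs.

**Asymptotics.** Let $r=1+\theta$ with $0<\theta\le1$ and $\theta n\ge1$. From (1), $a_i\le(r^i-1)/\theta$ and $a_{\lceil1/\theta\rceil+i}\ge r^i/\theta$. Hence
$$K_r(n)=\frac{\ln(\theta n)}{\ln(1+\theta)}+O(1/\theta).$$
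Both bounds have $\theta=4\epsilon(1+O(\epsilon))$, and halving $n$ changes this expression by $O(1/\theta)$. □

### B.4. Proof of Theorem 4.6

Use staircases with
$$K=8m^2k,\qquad a_i=(m+1)^{2i}\ \ (i\ge1),\qquad z_i=(m+1)^{-i}.$$
Then $h_i=mz_i$. Choose the integer $\ell$ with $2m\le2^\ell<4m$.

**Step 1: a tree of inputs with one summary.** Take $v_1,\dots,v_K\in\mathbb R^{k+1}$ such that any $k+1$ of them are linearly independent. By compactness, there is $\kappa>0$ such that every $u\in\mathbb S^k$ has $|\langle v_i,u\rangle|<\kappa$ for at most $k$ indices $i$. Let $\xi_i(u)$ be $\frac12+\langle v_i,u\rangle/(2\kappa)$, clipped to $[0,1]$. Then $\xi_i(-u)=1-\xi_i(u)$, and for each $u$ at most $k$ of these values lie outside $\{0,1\}$.

Given points $u_{j,p}\in\mathbb S^k$ for $2\le j\le m$ and $1\le p\le\ell$, define
$$x^1=\mathbf 1,\qquad x^j_i=\min\Big\{x_i^{j-1},\ \max_p\xi_i(u_{j,p})\Big\}.$$
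Build an input with $m$ rounds. Round $j<m$ is $\sigma(x^j)$, and round $m$ is $m$ copies of $\sigma(x^m)$. Separate consecutive rounds by $w-1$ zeros. This takes $(2m-1)a_K+(m-1)(w-1)\le T$ slots, and we pad with zeros.

The summary is a continuous function of the points $u_{j,p}$, listed in lexicographic order. Lemma A.4 gives a labeled tree of height $(m-1)\ell$ whose leaves all define inputs with the same summary.

**Step 2: selecting a band.** We walk down from the root in stages $j=2,\dots,m$, descending $\ell$ edges per stage and discarding bands as we go.

In each stage, consider the subtree of height $\ell$ below the current vertex. Discard every band $i$ for which $\xi_i$ is fractional on one of its edges. The subtree has $2^\ell-1$ sibling pairs, so this discards fewer than $4mk$ bands.

For each remaining band $i$, exactly one of the $2^\ell$ paths in the subtree has $\xi_i=0$ on every edge. Call this path the *exit* of $i$. On every other path, the maximum of $\xi_i$ is $1$. Follow a path that is the exit of at most $K/2^\ell\le4mk$ remaining bands, and discard those bands too.

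In total we discard at most $8mk(m-1)<K$ bands, so some band $i$ survives. Let $d^m$ be the input at the leaf we reach. For $j<m$, let $d^j$ be the input at any leaf below the exit of $i$ in stage $j+1$. Then $d^j$ agrees with $d^m$ in rounds $1,\dots,j$. Its $i$-th coordinate is $1$ in those rounds and $0$ in all later rounds.

**Step 3: the online cost.** Use the price list $\Pi(0,ma_i)$, which has two resources with positive prices. Put $\pi=1-1/m$, and draw $J\in\{1,\dots,m\}$ with $\Pr[J\ge j]=\pi^{j-1}$. The input is $d^J$.

Up to the last slot of round $j$, the window does not reach round $j+1$. The algorithm therefore acts identically on $d^j$ and $d^m$ up to that slot.

Fix a level in band $i$. Let $\tau$ be the first round before round $m$ by whose end this level has been bought on $d^m$. Set $\tau=m$ if there is none.

- If $J<\tau$, the level costs at least $a_iJ$.
- If $J\ge\tau$, it costs at least $a_i(\tau-1+m)$. This includes $\tau=m$, because renting throughout the last round costs as much as buying.

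Its expected cost is thus at least
$$a_i\Big(\sum_{j=1}^{\tau-1}\pi^{j-1}+m\pi^{\tau-1}\Big)=ma_i.$$
Integrating over the band gives $\mathbb E[\mathrm{ALG}]\ge ma_ih_i$.

**Step 4: the offline cost.** Use break-even point $z_i$ if $J<m$, and $z_{i-1}$ if $J=m$. In units of $a_ih_i$, the costs are as follows.

- Buying the levels below $z_i$ costs $ma_iz_i/(a_ih_i)=1$.
- Renting the bands above band $i$ costs at most $2m\sum_{p<i}(m+1)^{p-i}\le2$.
- Band $i$ costs at most $J+2m/(m+1)^2\le J+1$ if $J<m$, and $m$ if $J=m$.

So $\mathrm{OPT}\le(J+4)a_ih_i$. We have $\mathbb E[J]=m(1-\pi^m)$ and $\pi^m\ge\pi/e\ge1/e-1/m$. Therefore
$$\mathbb E[\mathrm{OPT}]\le ma_ih_i\,(1-1/e+5/m).$$
Comparing with Step 3 proves the theorem. □

### B.5. Proof of Corollary 4.3

By Theorem 4.2, it suffices to consider horizon $T-k$ without aggregates.

(a) If $k=T-w$, the first window shows the whole shortened input, so ratio $1$ is achievable. If $k<T-w$, Theorem 4.5 at horizon $T-k$ gives $k^*\ge1$, so the window alone cannot achieve ratio $1+\epsilon$.

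(b) Fix $m$ and apply Theorem 4.6 at horizon $T-k$ to a constant one-dimensional summary. Its hypothesis holds once $(T-k)/w$ is large enough. Letting $m$ grow gives the lower bound $e/(e-1)-o(1)$. The algorithm of Adler et al. (2011) gives the matching upper bound. □
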